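\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal remainder in efficient estimation of intervention effects
on continuously distributed time-to-event outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Targeted maximum likelihood estimation with the highly adaptive lasso gives
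efficient estimators of intervention-specific risks from right-censored data
when the nuisance parameters have bounded sectional variation norm. The
estimation error equals the sample mean of the efficient influence function
plus a remainder, which the known rates for the highly adaptive lasso bound by
$n^{-2/3}$ up to logarithmic factors. We show that the optimal order of the
remainder is $n^{-3/4}$, exactly for one covariate and up to a power of
$\log n$ for any fixed number of covariates. The lower bound applies to every
estimator, even in a randomized trial. The upper bound is attained by a
sequentially weighted estimator, uniformly over the follow-up period, in both
survival and competing risks analysis. It allows any covariate distribution and
any bounded measurable dependence of the hazards on time. When the bound $M$ on
the variation norm grows, the optimal remainder is $M^{1/2}n^{-3/4}+M/n$ up to
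logarithmic factors, so that efficient estimation ends at $M\approx n^{1/2}$.
\end{abstract}

\noindent\textbf{Keywords:} Survival analysis, sectional variation norm,
efficient estimation, second-order remainder, balancing weights, minimax rate

\section{Introduction}

Inference for treatment effects in large statistical models usually rests on an
expansion of the estimation error into the sample mean of the efficient
influence function and a remainder. The first term determines the confidence
interval, and the second is ignored. We study the size of the ignored term when
treatment is assigned at baseline, the outcome is a right-censored event time in
continuous time, and both treatment and censoring may depend on baseline
covariates. For this setting, \citet{rytgaard2021} constructed a targeted
maximum likelihood estimator based on the highly adaptive lasso
\citep{vdl2017}. Their main result is that the remainder is $o_P(n^{-1/2})$ if
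the two hazards and the propensity score are parametrized by c\`adl\`ag
functions of bounded sectional variation norm.

Later work has extended such results to whole curves and to general nuisance
estimators \citep{rytgaard2024,westling2024}. The remainder is again controlled
through products of nuisance errors. The highly adaptive lasso converges at the
rate $n^{-1/3}$ up to logarithmic factors, both in regression
\citep{bibaut2019,fang2021} and, under some further conditions, for conditional
hazards \citep{munch2024}. The product bound is therefore of order $n^{-2/3}$.
Better nuisance estimators cannot improve its exponent, since $1/3$ is the
minimax exponent for a function of bounded variation. Undersmoothing gives other
routes to a remainder $o_P(n^{-1/2})$ \citep{vdl2023,ertefaie2023}. Higher-order
influence functions have been developed mainly for H\"older classes
\citep{robins2008}, and higher-order targeting leaves a regularization term that
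has to be controlled by undersmoothing \citep{vdl2021,wang2026}. For the model
of \citet{rytgaard2021} we know of no uniform bound on the remainder with an
exponent better than $2/3$, and of no lower bound.

Our goal is to find the best possible exponent, and we show that it is $3/4$. We
construct an estimator whose remainder is of order $n^{-3/4}$, up to logarithmic
factors, uniformly in time and over a model that contains that of
\citet{rytgaard2021}. We prove that no estimator does better, even in their
smaller model. With one covariate the two bounds agree up to a constant. We also
find the dependence on the bound $M$ for the variation norm. Nuisance rates of
order $(M/n)^{1/3}$ make the product bound negligible only for $M=o(n^{1/4})$,
whereas the true limit of efficient estimation is $M\approx n^{1/2}$.

The estimator does not estimate any hazard. At each event time it reweights the
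subjects at risk so that, in every orthant of the covariate space, the weighted
numbers at risk and already failed add up to the original number, within a small
tolerance. This is a covariate-specific form of the self-consistency of
\citet{efron1967}. Weights of minimal norm under approximate balance go back to
\citet{zubizarreta2015}; see \citet{hirshberg2021} for efficiency theory and
\citet{pham2023} for survival outcomes. The main work here is to show that the
sequential constraints can be met with a tolerance close to $1/n$, and that the
resulting weights stay close to the inverse probability weights. Our lower
bounds adapt two known devices. The first is the use of sparse alternatives,
which produces the same exponent in Gaussian signal detection
\citep{lepski1999}; see also \citet{cai2005} on quadratic functionals. The second
is moment matching \citep{wu2016}, which \citet{zeng2024} applied to treatment
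effects with many discrete covariate values.

\section{Setting and notation}

We observe $n$ independent copies of $O=(L,A,\tilde T,\Delta)$. Here
$L\in[0,1]^d$ is a vector of covariates with an arbitrary distribution $\mu$,
and $A\in\{0,1\}$ is the treatment, with $\pi(a\mid\ell)=P(A=a\mid L=\ell)$. The
event time $T$ and the censoring time $T^c$ are independent given $(A,L)$, and
$\tilde T=\min(T,T^c)$, $\Delta=\1\{T\le T^c\}$. Their hazards are the measurable
functions $\lambda(t\mid a,\ell)$ and $\lambda^c(t\mid a,\ell)$, and their
survival functions are $S$ and $S^c$. We put $F=1-S$ and
$N(t)=\1\{\tilde T\le t,\Delta=1\}$, and we scale time so that the period of
interest is $[0,1]$. Competing risks are treated in Appendix A. The dimension
$d\ge1$ is fixed, and $\PP_n$ is the empirical distribution.

A c\`adl\`ag function $f$ on $[0,1]^d$ has finite sectional variation norm if and
only if
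\begin{equation}\label{eq:rep}
 f(\ell)=\int\1\{u\le\ell\}\,\nu_f(du)
\end{equation}
for a finite signed measure $\nu_f$ on $[0,1]^d$, where $u\le\ell$ is meant
coordinatewise. The norm $\|f\|_v$ is then the total variation of $\nu_f$
(\citealp{aistleitner2015}; \citealp[Proposition 3]{munch2024}). In particular
$\sup|f|\le\|f\|_v$. Since a product of two orthant indicators is an orthant
indicator, we also have $\|fg\|_v\le\|f\|_v\|g\|_v$.

\section{Target of estimation}

Let $\pi^*(a\mid\ell)$ be any given stochastic intervention. Our target is the
curve
\[
 \Psi_s(P)=\EE_P\sum_{a=0,1}\pi^*(a\mid L)F(s\mid a,L),\qquad 0\le s\le1.
\]
Under consistency and no unmeasured confounding, this is the risk by time $s$
when treatment is drawn from $\pi^*$. The average treatment effect is the
difference between two such curves. For $t\le s$, define the clever weight and
the clever covariate of \citet{rytgaard2021} by
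\[
 w_t(a,\ell)=\frac{\pi^*(a\mid\ell)}{\pi(a\mid\ell)S^c(t\mid a,\ell)},\qquad
 h_{s,t}(a,\ell)=\frac{S(s\mid a,\ell)}{S(t\mid a,\ell)}.
\]
The efficient influence function in the nonparametric model is
\citep{robins1992,rytgaard2021}
\begin{align*}
 D_s^*(P)(O)={}&\int_0^s w_t(A,L)h_{s,t}(A,L)
 \big\{N(dt)-\1\{\tilde T\ge t\}\lambda(t\mid A,L)\,dt\big\}\\
 &+\sum_{a=0,1}\pi^*(a\mid L)F(s\mid a,L)-\Psi_s(P).
\end{align*}
We measure the remainder of an estimator $\hat\psi$ of the curve by
\[
 \Rem(\hat\psi,P)=\sup_{0\le s\le1}
 \big|\hat\psi(s)-\Psi_s(P)-\PP_nD_s^*(P)\big|.
\]

\section{Efficient estimation}

\subsection{Conditions on the model}

Fix a constant $B\ge2$, and write
$q_{s,t}(a,\ell)=\lambda(t\mid a,\ell)h_{s,t}(a,\ell)$. The model $\M(M)$
consists of the distributions that satisfy the following two assumptions.

\begin{assumption}[Boundedness and positivity]\label{ass:1}
On $[0,1]$ we have $\lambda\le B$ and $\lambda^c\le B$, and $\pi\ge1/B$.
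\end{assumption}

\begin{assumption}[Variation in the covariates]\label{ass:2}
For $a=0,1$ and $0\le t\le s\le1$,
\[
 \|q_{s,t}(a,\cdot)\|_v\le M,\qquad
 \big\|1/\{\pi(a\mid\cdot)S^c(t\mid a,\cdot)\}\big\|_v\le M.
\]
\end{assumption}

\begin{remark}[Relation to the earlier model]\label{rem:model}
Let $\M_0(M_0)$ be the model of \citet{rytgaard2021}, in which $\log\lambda$,
$\log\lambda^c$ and the logit of $\pi$ have sectional variation norm at most
$M_0$ jointly in their arguments. Fixing $(t,a)$ does not increase the norm, nor
does integration over a subinterval of $[0,1]$, and
$\|e^f\|_v\le e^{\|f\|_v}$. Hence $\M_0(M_0)\subset\M(M)$ with $B=1+e^{M_0}$ and
$M=B\exp(e^{M_0})$. In $\M(M)$ the hazards may vanish, and they need not be
c\`adl\`ag or of bounded variation in time.
\end{remark}

\subsection{The optimal order of the remainder}

Put
\[
 \beta_n=\begin{cases}1,&d=1,\\(\log n)^{d+1/2},&d\ge2,\end{cases}
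 \qquad \delta_n=\frac{(\log n)^{2d+5}}{n},\qquad
 r_n(M)=(\beta_nM)^{1/2}n^{-3/4}+M\delta_n.
\]
Section \ref{sec:alg} defines an estimator $\hat\psi_\delta$ that depends on a
tolerance $\delta$ but not on $B$ or $M$. The following theorem is proved in
Appendix B.

\begin{theorem}[Upper bound]\label{thm:upper}
There are constants $C$ and $n_0$, depending only on $d$ and $B$, such that for
all $n\ge n_0$, $M\ge1$, $\delta\in[\delta_n,n^{-1/2}]$ and all $\pi^*$,
\begin{equation}\label{eq:upper}
 \sup_{P\in\M(M)}\EE_P\Rem(\hat\psi_\delta,P)
 \le C\Big(M\delta+\frac{\beta_n}{n^{3/2}\delta}\Big).
\end{equation}
For $\delta=\max\{(\beta_n/M)^{1/2}n^{-3/4},\delta_n\}$, the right-hand side is
at most $2Cr_n(M)$.
\end{theorem}

The next theorem, proved in Appendix C, shows that the powers of $n$ and $M$ in
$r_n(M)$ cannot be improved, even at a single time point. Define
\[
 \underline r_n(M)=\max\Big\{n^{-3/4}(\log n)^{(d-1)/4},\
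 \min\big(M^{1/2}n^{-3/4},M^{1/3}n^{-2/3}\big),\ \frac{M}{n\log^2n}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c>0$ and $n_0$, depending only on $d$, such that for all
$n\ge n_0$, $7\le M\le n$, all $\pi^*$ and every estimator $\hat\psi$,
\[
 \sup_{P\in\M(M)}P\Big(\big|\hat\psi(1)-\Psi_1(P)-\PP_nD_1^*(P)\big|
 \ge c\,\underline r_n(M)\Big)\ge\frac13.
\]
This remains true if it is known that $\pi=1/2$. For any $M_0>0$ it also holds
with the supremum over $\M_0(M_0)$ and the rate $\underline r_n(7)$, with $c$ and
$n_0$ depending also on $M_0$.
\end{theorem}

For a fixed bound on the norm, the two theorems and Remark \ref{rem:model}
sharpen the main result of \citet{rytgaard2021} as follows.

\begin{corollary}[Fixed variation norm]\label{cor:fixed}
Let $\M$ be $\M_0(M_0)$ with $M_0>0$, or $\M(M)$ with $M\ge7$. There are constants
$c,C>0$ such that, for large $n$,
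\[
 c\,n^{-3/4}(\log n)^{(d-1)/4}\le\inf_{\hat\psi}\sup_{P\in\M}\EE_P\Rem(\hat\psi,P)
 \le C\,n^{-3/4}\beta_n^{1/2}.
\]
For $d=1$ the optimal order is thus exactly $n^{-3/4}$. The upper bound is
attained by $\hat\psi_\delta$ with $\delta=\beta_n^{1/2}n^{-3/4}$, which requires
no knowledge of the norm.
\end{corollary}

\begin{corollary}[Growing variation norm]\label{cor:growing}
Consider the models $\M(M_n)$ with $M_n\ge7$.
\begin{enumerate}
\item[(i)] If $M_n=o\{n^{1/2}/(\log n)^{2d+5}\}$, there is an estimator with
remainder $o_P(n^{-1/2})$ uniformly over the model.
\item[(ii)] If $M_n/n^{1/2}$ does not tend to zero, there is no such estimator.
\item[(iii)] If $M_n/n^{1/2}\to\infty$, no estimator of $\Psi_1$ is uniformly
$n^{1/2}$-consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $n^{1/2}r_n(M_n)\to0$. Since the models increase with $M$, we may
assume $M_n\le n$ in the other cases. In case (ii),
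$n^{1/2}\underline r_n(M_n)$ does not tend to zero. In case (iii) it tends to
infinity, while $\PP_nD_1^*(P)=O_P(n^{-1/2})$ uniformly because $D_1^*$ is
uniformly bounded.
\end{proof}

\section{Weighting algorithm}\label{sec:alg}

The two treatment arms are handled separately. Fix $a\in\{0,1\}$ and omit it from
the notation. For $i=1,\ldots,n$ let
\[
 Y_i(t)=\1\{A_i=a,\tilde T_i\ge t\},\quad
 N_i(t)=\1\{A_i=a,\tilde T_i\le t,\Delta_i=1\},\quad
 \omega_i=\pi^*(a\mid L_i).
\]
We regard these as vectors in $\R^n$. Likewise $\lambda(t)$, $S(t)$, $F(t)$,
$w(t)$, $h_{s,t}$ and $q_{s,t}$ denote the vectors obtained by evaluation at
$(a,L_i)$. Products of vectors are taken entrywise. We write
$\ip xy=n^{-1}\sum_ix_iy_i$ and $\|x\|^2=\ip xx$, whereas $|x|_1$ and $|x|_2$ are
the unnormalized norms.

\subsection{Sequential weights}

Let $\Phi$ be the set of nonzero vectors of the form $(\1\{u\le L_i\})_{i\le n}$
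or $(\omega_i\1\{u\le L_i\})_{i\le n}$, with $u\in[0,1]^d$. These are the basis
functions of the highly adaptive lasso, with and without the factor $\omega$.
There are at most $2n^d$ of them. Put $|x|_*=\max_{\varphi\in\Phi}|\ip x\varphi|$.
If $f$ also denotes the vector $(f(L_i))_{i\le n}$, then \eqref{eq:rep} gives
\begin{equation}\label{eq:dual}
 |\ip xf|\le\|f\|_v|x|_*,\qquad|\ip x{\omega f}|\le\|f\|_v|x|_*.
\end{equation}

\begin{definition}[Sequential weights]\label{def:weights}
Let $K_t=(\log n)^{1+t}$. For $t\in[0,1]$, the vector $\hat w(t)$ minimizes
$\|x\|$ over all $x\in\R^n$ such that
\begin{equation}\label{eq:program}
 |x_i|\le K_tY_i(t)\quad(i=1,\ldots,n),\qquad
 \big|x+\hat F(t-)-\omega\big|_*\le\delta,
\end{equation}
where $\hat F_i(t)=\int_0^t\hat w_i(r)\,N_i(dr)$. If \eqref{eq:program} has no
solution, we put $\hat w(t)=0$.
\end{definition}

The definition is recursive, because $\hat F(t-)$ involves only the weights at
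earlier event times. The minimizer is unique and is a Borel function of $t$, the
covariates, $Y(t)$ and $\hat F(t-)$. Hence $\hat w$ is predictable for the
filtration generated by the baseline variables and the counting processes of all
subjects.

\begin{definition}[Estimator]
With $\hat F^a$ denoting the process $\hat F$ of arm $a$, we define
\[
 \hat\psi_\delta(s)=\frac1n\sum_{a=0,1}\sum_{i=1}^n\hat F_i^a(s).
\]
\end{definition}

Only the weights at the observed event times are needed, so the whole curve is
obtained from at most $n$ convex quadratic programs. The cap $K_t$ has to
increase with time, since the subjects at risk must be able to compensate for
weights that were assigned earlier.

\subsection{An exact expression for the remainder}

Let $\tilde N_i(dt)=N_i(dt)-Y_i(t)\lambda_i(t)\,dt$ be the counting process
martingales. Define the imbalance and the error of the weights by
\[
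 I(t)=\hat w(t)+\hat F(t-)-\omega,\qquad \eps(t)=\hat w(t)-Y(t)w(t).
\]

\begin{lemma}\label{lem:identity}
The difference $\hat\psi_\delta(s)-\Psi_s(P)-\PP_nD_s^*(P)$ is the sum over the
two arms of $U(s)+V(s)$, where
\[
 U(s)=\int_0^s\ip{h_{s,t}\,\eps(t)}{\tilde N(dt)},\qquad
 V(s)=\int_0^s\ip{I(t)}{q_{s,t}}\,dt.
\]
\end{lemma}

\begin{proof}
Put $X=\hat F-\omega F$. Since $\hat w=Y\hat w$, and $\hat w-\omega S=I-X$ for
almost every $t$,
\[
 dX=\hat w\,d\tilde N+(\hat w-\omega S)\lambda\,dt
 =\hat w\,d\tilde N+(I-X)\lambda\,dt.
\]
Solving this linear equation with $X(0)=0$ gives
\begin{equation}\label{eq:X}
 X(s)=\int_0^sh_{s,t}\big\{\hat w(t)\,\tilde N(dt)+\lambda(t)I(t)\,dt\big\}.
\end{equation}
It remains to average over subjects, sum over arms, and subtract the martingale
part of $\PP_nD_s^*(P)$.
\end{proof}

The expression contains no product of two nuisance errors. By \eqref{eq:dual},
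$|V|\le M\delta$ if the constraints can be met at all times. The term $U$ is of
order $n^{-1/2}$ times the error of the weights, and we will show that this
error is of order $\beta_n/(n\delta)+(M\delta)^{1/2}$. For fixed $M$, and apart
from logarithms, the weights are therefore estimated best at
$\delta\approx n^{-2/3}$. The remainder is smallest at the tighter tolerance
$\delta\approx n^{-3/4}$.

\subsection{Final estimation}

When $M$ is large and unknown, the tolerance can be selected by the method of
\citet{lepski1991}. Let $\mathcal G$ be the set of numbers $2^j\delta_n$,
$j=0,1,\ldots$, that do not exceed $n^{-1/2}$, and put
$v(\delta)=\beta_n/(n^{3/2}\delta)$. Let $\hat\delta$ be the largest
$\delta\in\mathcal G$ such that
\[
 \sup_s|\hat\psi_\delta(s)-\hat\psi_{\delta'}(s)|\le(\log n)^2v(\delta')
 \quad\text{for all }\delta'\in\mathcal G\text{ with }\delta'<\delta.
\]
The following result is proved in Appendix D.

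\begin{theorem}[Adaptation]\label{thm:adapt}
There are constants $C$ and $n_0$, depending only on $d$ and $B$, such that for
all $n\ge n_0$, $M\ge1$ and $P\in\M(M)$,
\[
 P\big\{\Rem(\hat\psi_{\hat\delta},P)>C(\log n)^2r_n(M)\big\}\le C/\log n.
\]
\end{theorem}

\begin{remark}[Confidence intervals]
For fixed $M$, the estimator of Corollary \ref{cor:fixed} satisfies
$n^{1/2}\{\hat\psi_\delta(s)-\Psi_s(P)\}\to\mathcal N(0,PD_s^{*2})$ in
distribution. To estimate the variance, compute the estimator on
$k=\lfloor\log n\rfloor$ disjoint subsamples of size $n'=\lfloor n/k\rfloor$, and
multiply the sample variance of the results by $n'$. By Theorem \ref{thm:upper},
the largest of the $k$ remainders is $O_P\{k\,r_{n'}(M)\}=o_P(n'^{-1/2})$. The $k$
standardized means of $D_s^*$ are independent and have bounded fourth moments, so
this variance estimator is consistent.
\end{remark}

\section{Concluding remarks}

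Under bounded sectional variation, the error of an efficient estimator can be
brought within $n^{-3/4}$ of its linear approximation, up to logarithmic factors,
and no closer. For $d\ge2$ we have not determined the power of the logarithm. It
lies between $(d-1)/4$ and $(2d+1)/4$. Our comparison with the targeted maximum
likelihood estimator concerns the available bounds, and we do not prove that its
remainder is actually as large as $n^{-2/3}$. The statements about growing $M$
refer to the norms in Assumption \ref{ass:2}. For $d\ge2$ these can grow faster
than the norms of the log hazards.

The results are theoretical, and the constants in our proofs are large. The
weights may be negative, so the estimated curve need not be monotone. It would be
useful to know whether a substitution estimator attains the same remainder.

\appendix

\section*{Appendix A}
\subsection*{The competing risks setting}

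Suppose that the event is of one of two types, with hazards
$\lambda_1,\lambda_2$ and counting processes $N^1,N^2$. Put
$\lambda=\lambda_1+\lambda_2$ and $N=N^1+N^2$, and let $S$, $F$ and $h_{s,t}$
refer to $\lambda$. Let
\[
 F_1(s)=\int_0^sS(r)\lambda_1(r)\,dr,\qquad
 Q_{s,t}=\int_t^s\lambda_1(r)h_{r,t}\,dr.
\]
The target is $\Psi_s$ with $F_1$ in place of $F$. In its efficient influence
function, $F_1$ replaces $F$, and $d\tilde N^1-Q_{s,t}\,d\tilde N$ replaces
$h_{s,t}\,d\tilde N$, where $\tilde N^1$ is the martingale of $N^1$
\citep[Appendix A]{rytgaard2021}. In Assumption \ref{ass:2} we now take
$q_{s,t}=\lambda_1(t)-\lambda(t)Q_{s,t}$. We keep the weights of Definition
\ref{def:weights} and estimate the target by the sum over arms of
$\int_0^s\ip{\hat w}{dN^1}$.

\begin{proposition}
With these definitions, the bounds over $\M(M)$ in Theorems
\ref{thm:upper}--\ref{thm:adapt} hold for competing risks.
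\end{proposition}

\begin{proof}
By \eqref{eq:X} and Fubini's theorem,
\begin{align*}
 \int_0^s\hat w\,dN^1-\omega F_1(s)
 &=\int_0^s\hat w\,d\tilde N^1+\int_0^s\lambda_1(I-X)\,dt\\
 &=\int_0^s\hat w\,(d\tilde N^1-Q_{s,t}\,d\tilde N)+\int_0^sq_{s,t}I\,dt.
\end{align*}
Hence Lemma \ref{lem:identity} holds with the same form of $V$ and with
\[
 U(s)=\int_0^s\ip{\eps}{d\tilde N^1}
 -\int_0^s\int_0^r\ip{\lambda_1(r)h_{r,t}\eps(t)}{\tilde N(dt)}\,dr.
\]
This has the form \eqref{eq:U} below. Lemma \ref{lem:weights} does not involve
$q_{s,t}$, and $|q_{s,t}|\le B$. The proofs in Appendices B and D therefore apply
without change. The lower bound follows by taking $\lambda_2=0$.
\end{proof}

\section*{Appendix B}

Here we prove Theorem \ref{thm:upper}. We fix one arm and condition throughout on
$L_1,\ldots,L_n$, but not on the treatments. All bounds are uniform in the
covariate values. Constants depend only on $d$ and $B$, and $n$ is assumed to
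exceed a constant of this kind. We assume $\delta_n\le\delta\le n^{-1/2}$ and put
$\eta=e^{-2B}/B$. By Assumption \ref{ass:1}, $\EE Y_i(t)\ge\eta$ and
$0\le w_i(t)\le Be^B\le K_0/2$.

\subsection*{Dyadic cells}

We use the dyadic decomposition familiar from range searching
\citep{bentley1980}. Put $m=\lceil\log_2n\rceil+1$. In each coordinate, give the
subjects the ranks $0,\ldots,n-1$, breaking ties by index. A dyadic interval is a
set $[j2^k,(j+1)2^k)\subset[0,2^{m-1})$ with integers $j,k\ge0$. A \emph{cell} is
a nonempty set consisting of the subjects whose ranks lie in a given product of
$d$ dyadic intervals. Cells have two properties.
\begin{enumerate}
\item[(C1)] Each subject belongs to at most $m^d$ cells.
\item[(C2)] Each set $\{i:u\le L_i\}$ is a disjoint union of at most $m^d$ cells.
\end{enumerate}
Property (C2) holds because each set $\{i:u_j\le L_{ij}\}$ corresponds to an
interval of ranks $[r,2^{m-1})$, which is a disjoint union of at most $m$ dyadic
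intervals.

\subsection*{Two probabilistic lemmas}

The first lemma replaces a noise vector by a much shorter one with nearly the
same orthant sums.

\begin{lemma}\label{lem:noise}
Let $\xi_1,\ldots,\xi_n$ be independent and centred, with $|\xi_i|\le1+Be^B$.
There is a random vector $\xi'$ such that
$\EE\|\xi'\|^2\le C\beta_n^2/(n\delta)^2$ and, with probability at least
$1-n^{-2}$,
\[
 \max_i|\xi_i'|\le C_1(\log n)^{1/2},\qquad|\xi-\xi'|_*\le\delta/2.
\]
\end{lemma}

\begin{proof}
We use Hoeffding's maximal inequality: for fixed $y\in\R^n$ and any fixed order
of summation,
\begin{equation}\label{eq:hoeff}
 P\Big(\max_j\Big|\sum_{i\le j}y_i\xi_i\Big|>x\Big)\le2\exp(-cx^2/|y|_2^2).
\end{equation}

\emph{The case $d\ge2$.} Choose $C_1$ so that
$|y^\top\xi|\le C_1|y|_2(\log n)^{1/2}$ with probability at least $1-n^{-d-3}$.
Put $k=(n\delta)^2/(4C_1^2m^d\log n)$, and call a cell large if it has more than
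$k$ members. By (C1) there are at most $nm^d/k$ large cells. Let $\Pi$ be the
orthogonal projection onto the span of the vectors $\1_R$ and $\omega\1_R$ for
large cells $R$, and put $\xi'=\Pi\xi$. Then
\[
 \EE\|\xi'\|^2\le C\operatorname{rank}(\Pi)/n\le Cm^d/k\le C\beta_n^2/(n\delta)^2.
\]
By (C2), each $\varphi\in\Phi$ is an element of the range of $\Pi$ plus a vector
with at most $m^dk$ nonzero entries, all in $[0,1]$. Thus
$|\varphi-\Pi\varphi|_2^2\le m^dk$. Apply the defining property of $C_1$ to the
vectors $\varphi-\Pi\varphi$ and to the rows of $\Pi$, which have Euclidean norm
at most one. There are at most $3n^d$ such vectors, and a union bound gives both
remaining claims.

\emph{The case $d=1$.} Let $k$ be the largest power of two with
$k\le(n\delta)^2$, and note that $k\le n$. Consider the cells given by dyadic
intervals of length $k2^{-j}$, $j\ge0$. There are at most $2n2^j/k$ of them at
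level $j$. For such a cell $R$, let $\Pi_R$ be the projection onto the span of
$\1_R$ and $\omega\1_R$, and put $Z_R=|\Pi_R\xi|_2$. Let $T_R$ be the largest
absolute value of a sum of $\xi_i$, or of $\omega_i\xi_i$, over a final segment
of $R$ in the order of the ranks. Call $R$ good if
$T_R+|R|^{1/2}Z_R\le n\delta/2$.

Since $\Pi_R$ has rank at most two, \eqref{eq:hoeff} gives
$P(Z_R>x)\le4e^{-cx^2}$. It also shows that a cell at level $j$ fails to be good
with probability at most $C\exp(-c2^j)$. Singletons are always good. The maximal
good cells therefore partition the sample, and we let $\xi'$ be the sum of
$\Pi_R\xi$ over this partition.

A set $\{i:u\le L_i\}$ consists of whole cells of the partition and a final
segment of at most one more. The whole cells contribute nothing to the sums of
$\xi-\xi'$ and $\omega(\xi-\xi')$. The segment contributes at most
$T_R+|R|^{1/2}Z_R$. Hence $|\xi-\xi'|_*\le\delta/2$. Further,
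$\max_i|\xi_i'|\le\max_RZ_R\le C_1(\log n)^{1/2}$ with probability at least
$1-n^{-2}$. Finally, a cell at level $j\ge1$ belongs to the partition only if its
parent is not good. The Cauchy--Schwarz inequality and $\EE Z_R^4\le C$ give
\[
 \EE\|\xi'\|^2\le\frac Cn\sum_{j\ge0}\frac{n2^j}k\exp(-c2^j)
 \le\frac C{(n\delta)^2}.\qedhere
\]
\end{proof}

The second lemma says that a function of small variation norm cannot be large on
the sample without being large on the risk set. Its proof is a margin argument in
the manner of \citet{bartlett1998}. For $\theta\in\R^\Phi$ write
$f_\theta=\sum_{\varphi\in\Phi}\theta_\varphi\varphi$.

\begin{lemma}\label{lem:compare}
Let $(Y_i,\zeta_i)$, $i\le n$, be independent pairs with $Y_i\in\{0,1\}$,
$0\le\zeta_i\le5$, $\EE Y_i\ge\eta$ and $\EE\zeta_i\le\eta/32$. Let
$0<\kappa\le\log^2n$ and $\rho(y)=\min(y^2,\kappa|y|)$. With probability at least
$1-n^{-2}$,
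\[
 \ip\zeta{\rho(f_\theta)}\le\tfrac14\ip Y{\rho(f_\theta)}+\tfrac12\delta|\theta|_1
 \qquad\text{for all }\theta\in\R^\Phi.
\]
\end{lemma}

\begin{proof}
Let $\Phi'$ be the family of vectors $\1_R$ and $\omega\1_R$ for all cells $R$,
and put $\bar m=2m^d$. By (C1), each subject lies in the support of at most
$\bar m$ members of $\Phi'$, and $2|\Phi'|\le2n\bar m\le n^2$. For an integer
vector $z\in\mathbb Z^{\Phi'}$, put $g_z=\sum_{\varphi\in\Phi'}z_\varphi\varphi$
and $E_z=\{i:|g_{z,i}|>3\bar m\}$.

The variables $\zeta_i-Y_i/16$ are bounded by $5$ in absolute value and have mean
at most $-\eta/32$. With $c_0=\eta/800$, the inequality $e^x\le1+x+x^2$ for
$|x|\le1$ gives $\EE\exp\{c_0(\zeta_i-Y_i/16)\}\le1$. Their sum over any fixed
set thus exceeds $x$ with probability at most $e^{-c_0x}$. At most $n^{2r}$
vectors $z$ have $|z|_1=r$, and $E_0$ is empty. Hence, with probability at least
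$1-\sum_{r\ge1}n^{-3r}\ge1-n^{-2}$,
\begin{equation}\label{eq:sets}
 \sum_{i\in E_z}(\zeta_i-Y_i/16)\le5c_0^{-1}|z|_1\log n\qquad\text{for all }z.
\end{equation}

Assume \eqref{eq:sets}, and put $f=f_\theta$. By (C2), we can write
$f=\sum_{\varphi\in\Phi'}\theta'_\varphi\varphi$ with
$\Theta:=|\theta'|_1\le m^d|\theta|_1$. For $y>0$, obtain $z$ by rounding each
coordinate of $4\bar m\theta'/y$ towards zero. Then $|z|_1\le4\bar m\Theta/y$,
and $|f-yg_z/(4\bar m)|\le y/4$ entrywise. Consequently
\[
 \{i:|f_i|>y\}\subset E_z\subset\{i:2|f_i|>y\}.
\]
Using also $|f_i|\le\Theta$ and $\zeta_i\le5$, we obtain
\[
 \ip\zeta{\1\{|f|>y\}}\le\tfrac1{16}\ip Y{\1\{2|f|>y\}}
 +\1\{y<\Theta\}\min\Big(5,\frac{C\bar m\Theta\log n}{ny}\Big).
\]
Integrate over $y>0$ against $\rho'(y)$, which lies in $[0,2\kappa]$. The first
term on the right gives $\frac1{16}\ip Y{\rho(2f)}\le\frac14\ip Y{\rho(f)}$.
Splitting the integral of the second term at $y=\Theta/n$ bounds it by
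\[
 C\kappa\bar m\Theta(\log n)^2/n\le C(\log n)^{2d+4}|\theta|_1/n
 \le\tfrac12\delta|\theta|_1.\qedhere
\]
\end{proof}

\subsection*{Feasibility and accuracy of the weights}

\begin{lemma}\label{lem:weights}
For each $t\in[0,1]$, the constraints \eqref{eq:program} have a solution with
probability at least $1-2n^{-2}$, and
\[
 \EE\|\eps(t)\|^2\le C\{\beta_n^2/(n\delta)^2+M\delta\}.
\]
\end{lemma}

\begin{proof}
Fix $t$, and write $Y=Y(t)$, $w=w(t)$ and $\hat w=\hat w(t)$. Define
\[
 \xi=\omega-Yw-\int_{[0,t)}w(r)\,N(dr),\qquad H=\int_{[0,t)}\eps(r)\,N(dr).
\]
The $\xi_i$ are independent and bounded by $1+Be^B$. They are centred, because
the last two terms in $\xi$ have means $\omega S(t)$ and $\omega F(t)$. Take
$\xi'$ from Lemma \ref{lem:noise}, and put $b=\xi'-H$. For every $x\in\R^n$,
\begin{equation}\label{eq:imb}
 (Yw+x)+\hat F(t-)-\omega=(x-b)-(\xi-\xi').
\end{equation}
We look for a short vector $x$, supported on the risk set, with
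$|x-b|_*\le\delta/2$.

\emph{Step 1: a bound on $\ip b{f_\theta}$.} Since $|\eps_i(r)|\le2K_r$, on the
event of Lemma \ref{lem:noise} we have
\[
 |b_i|\le\bar b_i:=C_1(\log n)^{1/2}+2\int_{[0,t)}K_r\,N_i(dr).
\]
Put $\kappa=K_t/2$, $\gamma=16/\eta$ and $\zeta_i=1/(4\gamma)+\bar b_i/\kappa$,
and define $\rho$ as in Lemma \ref{lem:compare}. For all real $y$,
\begin{equation}\label{eq:young}
 |b_iy|\le\gamma b_i^2+\zeta_i\rho(y).
\end{equation}
Indeed, for $|y|\le\kappa$ we use $|b_iy|\le\gamma b_i^2+y^2/(4\gamma)$, and for
$|y|>\kappa$ we use $|b_iy|\le\bar b_i\rho(y)/\kappa$.

The pair $(Y_i,\zeta_i)$ depends only on subject $i$. For large $n$ we have
$\zeta_i\le5$. Since $\int_0^tK_r\,dr\le K_t/\log\log n$, we also have
\[
 \EE\zeta_i\le\frac\eta{64}+\frac{2C_1}{(\log n)^{1/2}}+\frac{4B}{\log\log n}
 \le\frac\eta{32}.
\]
Lemma \ref{lem:compare} therefore applies. Let $\mathcal E$ be the intersection
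of the events of the two lemmas, which has probability at least $1-2n^{-2}$. On
$\mathcal E$, by \eqref{eq:young},
\begin{equation}\label{eq:bf}
 \ip b{f_\theta}\le\gamma\|b\|^2+\tfrac14\ip Y{\rho(f_\theta)}
 +\tfrac12\delta|\theta|_1\qquad\text{for all }\theta.
\end{equation}

\emph{Step 2: a feasible point.} On the compact convex set
$\mathcal X=\{x:|x_i|\le\kappa Y_i\text{ for all }i\}$ consider
\[
 \mathcal L(x,\theta)=\tfrac12\|x\|^2+\ip{b-x}{f_\theta}-\tfrac12\delta|\theta|_1.
\]
This function is continuous, convex in $x$ and concave in $\theta$. By the
minimax theorem \citep{sion1958},
$\min_x\sup_\theta\mathcal L=\sup_\theta\min_x\mathcal L$. Given $\theta$, take
$x_i$ to be $Y_i$ times $f_{\theta,i}$ truncated to $[-\kappa,\kappa]$. Then
\[
 \ip x{f_\theta}-\tfrac12\|x\|^2\ge\tfrac12\ip Y{\rho(f_\theta)},
\]
so \eqref{eq:bf} yields $\min_x\mathcal L(x,\theta)\le\gamma\|b\|^2$. On the other
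hand, $\sup_\theta\mathcal L(x,\theta)$ equals $\|x\|^2/2$ if
$|x-b|_*\le\delta/2$, and is infinite otherwise. Thus on $\mathcal E$ there is an
$x\in\mathcal X$ with
\[
 |x-b|_*\le\delta/2,\qquad\|x\|^2\le2\gamma\|b\|^2.
\]
By \eqref{eq:imb} and $w_i\le K_t/2$, the vector $\tilde w=Yw+x$ satisfies
\eqref{eq:program}. This proves the first claim.

\emph{Step 3: the minimizer.} We stay on $\mathcal E$. Since $\hat w$ has minimal
norm in a convex set containing $\tilde w$, we have
$\ip{\hat w}{\tilde w-\hat w}\ge0$. Both vectors vanish outside the risk set, and
$|\tilde w-\hat w|_*\le2\delta$. By \eqref{eq:dual} and Assumption \ref{ass:2},
\[
 \|\tilde w-\hat w\|^2\le\ip{\tilde w}{\tilde w-\hat w}
 =\ip x{\tilde w-\hat w}+\ip w{\tilde w-\hat w}
 \le\|x\|\,\|\tilde w-\hat w\|+2M\delta.
\]
Hence $\|\tilde w-\hat w\|^2\le\|x\|^2+4M\delta$, and
\[
 \|\eps(t)\|^2\le4\|x\|^2+8M\delta\le16\gamma(\|\xi'\|^2+\|H\|^2)+8M\delta.
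\]

\emph{Step 4: accumulation over time.} Outside $\mathcal E$ we use
$\|\eps(t)\|^2\le4\log^4n$, which contributes at most $M\delta$ to the
expectation. Each $N_i$ jumps at most once and $\eps$ is predictable, so
\[
 \EE\|H\|^2=\EE\int_{[0,t)}\ip{\eps(r)^2}{N(dr)}\le B\int_0^t\EE\|\eps(r)\|^2\,dr.
\]
We conclude that, for every $t$,
\[
 \EE\|\eps(t)\|^2\le C\Big\{\frac{\beta_n^2}{(n\delta)^2}+M\delta
 +\int_0^t\EE\|\eps(r)\|^2\,dr\Big\}.
\]
The left-hand side is bounded and measurable in $t$, and Gronwall's inequality
completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

We bound the two terms of Lemma \ref{lem:identity}. If \eqref{eq:program} has a
solution at time $t$, then $|\ip{I(t)}{q_{s,t}}|\le M\delta$ for all $s\ge t$, by
\eqref{eq:dual}. In any case this quantity is at most $B(1+K_1)$. By Lemma
\ref{lem:weights} and Fubini's theorem,
\[
 \EE\sup_s|V(s)|\le M\delta+2n^{-2}B(1+K_1)\le CM\delta.
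\]
Next, $h_{s,t}=1-\int_t^s\lambda(r)h_{r,t}\,dr$, and therefore
\begin{equation}\label{eq:U}
 U(s)=\int_0^s\ip{\eps}{d\tilde N}
 -\int_0^s\int_0^r\ip{\lambda(r)h_{r,t}\eps(t)}{\tilde N(dt)}\,dr.
\end{equation}
The $\tilde N_i$ are orthogonal martingales with predictable variation
$\int Y_i\lambda_i\,dt$ \citep{andersen1993}. Apply Doob's inequality to the first
term. For each fixed $r$, apply the martingale isometry to the inner integral of
the second term; its integrand is predictable because $\lambda(r)h_{r,t}$ is a
function of the covariates. With Lemma \ref{lem:weights}, this gives
\[
 \EE\sup_s|U(s)|\le C\Big\{\frac1n\int_0^1\EE\|\eps(t)\|^2\,dt\Big\}^{1/2}
 \le C\Big\{\frac{\beta_n}{n^{3/2}\delta}+\Big(\frac{M\delta}n\Big)^{1/2}\Big\}.
\]
Since $M\delta\ge1/n$, the last term is at most $M\delta$. Summing over the two
arms and averaging over the covariates proves \eqref{eq:upper}. The final
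statement of the theorem follows by substitution.\qed

\section*{Appendix C}

Here we prove Theorem \ref{thm:lower}. Throughout, $\alpha>0$ is a sufficiently
small constant, and limits as $n\to\infty$ are uniform in $M$ and $\pi^*$.

\subsection*{A family of randomized trials}

For $|z|\le\alpha$ and $t\le1$, define
\[
 \lambda_z(t)=\frac1{1+zte^{2t}},\qquad
 \lambda_z^c(t)=\frac{1-ze^{2t}}{1+zte^{2t}},
\]
and let both hazards equal one for $t>1$. For $t\le1$, the probability of being
at risk is $e^{-2t}+zt$. The subdensities of an event and of a censoring are
$e^{-2t}$ and $e^{-2t}-z$. The likelihood ratio of $(\tilde T,\Delta)$ with
respect to $z=0$ is therefore exactly $1+z\chi$, where
\[
 \chi=-(1-\Delta)e^{2\tilde T}\1\{\tilde T\le1\}+e^2\1\{\tilde T>1\}.
\]
Under $z=0$, $\chi$ has mean zero and variance $\sigma^2\le e^4$.

Given $\mu$ and a function $W$ with $|W|\le\alpha$, let $P_{\mu,W}$ be the
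distribution under which $L\sim\mu$, $\pi=1/2$, and the hazards in both arms are
$\lambda_{W(L)}$ and $\lambda^c_{W(L)}$. We use two types of functions $W$:
\begin{enumerate}
\item[(a)] $W$ depends only on $\ell_1$, and $\|W\|_v\le2\alpha M$;
\item[(b)] $\|W\|_v\le\alpha$.
\end{enumerate}
Assumption \ref{ass:1} holds for small $\alpha$. Each function in Assumption
\ref{ass:2} has the form $G(W(\ell))$, where $|G(0)|\le2e$ and $G$ is analytic and
bounded on the disc $|z|\le e^{-2}/2$, uniformly in $s$ and $t$. We have
$\|G(W)\|_v\le|G(0)|+C\|W\|_v$. In case (a) this holds because $G$ is Lipschitz,
and in case (b) it follows from the power series and submultiplicativity. Since
$M\ge7$, we get $P_{\mu,W}\in\M(M)$ for small $\alpha$.

The same argument applies to the log hazards at $t=0$ and to their time
derivatives, for which $G(0)=0$. The log hazards thus have joint sectional
variation norm at most $C\|W\|_v$. With $M=7$ and $\alpha$ small enough in terms
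of $M_0$, all these distributions lie in $\M_0(M_0)$.

\subsection*{Reduction to testing}

Let $g(z)=1-\exp\{-\int_0^1\lambda_z(t)\,dt\}$ and $k_0(t)=te^{2t}$. Then
\[
 g'(0)=-e^{-1}\int_0^1k_0,\qquad
 g''(0)=e^{-1}\Big\{2\int_0^1k_0^2-\Big(\int_0^1k_0\Big)^2\Big\}>0.
\]
Hence $\bar g(z)=g(z)-g(0)-g'(0)z$ satisfies $\bar g(z)=g''(0)z^2/2+O(|z|^3)$, and
$\bar g(z)\ge g''(0)z^2/4$ for $|z|\le\alpha$.

The function $\bar D_W=D_1^*(P_{\mu,W})+\Psi_1(P_{\mu,W})$ does not depend on
$\mu$, and its formula shows that $|\bar D_W-\bar D_0|\le C|W(L)|$. Under
$P_{\mu,W}$ we have $\EE(\bar D_W\mid L)=g(W(L))$, while
\[
 \EE(\bar D_0\mid L)=g(0)+\int_0^1e^{2t-1}\big[e^{-2t}-\{e^{-2t}+W(L)t\}\big]\,dt
 =g(0)+g'(0)W(L).
\]
Put $\Gamma=\int\bar g(W)\,d\mu$, and consider the statistic
$\hat\Gamma=\hat\psi(1)-\PP_n\bar D_0$. It follows that
\begin{equation}\label{eq:reduce}
 \hat\psi(1)-\Psi_1(P_{\mu,W})-\PP_nD_1^*(P_{\mu,W})=\hat\Gamma-\Gamma-Z,
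 \qquad\EE Z^2\le\frac Cn\int W^2\,d\mu,
\end{equation}
where $Z=(\PP_n-P_{\mu,W})(\bar D_W-\bar D_0)$.

Suppose that we have two priors on $(\mu,W)$, and numbers $\Gamma_0$ and $r>0$,
with the following properties.
\begin{enumerate}
\item[(T1)] The two mixture distributions of the sample are within total
variation distance $1/10$.
\item[(T2)] With probability tending to one, $\Gamma\le\Gamma_0-2r$ under the
first prior and $\Gamma\ge\Gamma_0+2r$ under the second.
\item[(T3)] Uniformly on their supports, $n^{-1}\int W^2\,d\mu=o(r^2)$.
\end{enumerate}
By (T1), the two error probabilities of the test $\1\{\hat\Gamma\ge\Gamma_0\}$ sum
to at least $9/10$. By (T2), (T3) and \eqref{eq:reduce}, an error implies a
remainder of absolute value at least $r$, except on an event of probability
$o(1)$. Some distribution in one of the supports therefore gives such a remainder
probability at least $9/20-o(1)\ge1/3$. It remains to construct priors for each
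term of $\underline r_n(M)$.

\subsection*{Sparse alternatives}

Let $\mu$ be uniform, and let the first prior be the point mass at $W=0$. Take
$Jk$ orthogonal functions in $L_2(\mu)$, each with squared norm $p$, and divide
them into $J$ groups of size $k$. Under the second prior, select one function
uniformly from each group and give it a random sign, all independently. Let $W$
be $b>0$ times the sum of the results, so that $\int W^2\,d\mu=Jb^2p$.

Put $x=n\sigma^2b^2p$, and let $W'$ be an independent copy of $W$. If $x\le1$, one
plus the chi-squared divergence of the second mixture from the first is
\begin{align*}
 \EE\Big(1+\sigma^2\int WW'\,d\mu\Big)^n
 &\le\EE\exp\Big(n\sigma^2\int WW'\,d\mu\Big)\\
 &=\Big(1+\frac{\cosh x-1}k\Big)^J\le\exp(Jx^2/k).
\end{align*}
We make three choices.
\begin{enumerate}
\item For $M\le n^{1/2}$, use the indicators of $Jk$ equal half-open intervals for
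$\ell_1$, with $J=k=\lfloor M^{1/2}n^{1/4}\rfloor$ and $b=\alpha Jn^{-1/2}$. Then
$|W|\le\alpha$ and $\|W\|_v\le2Jb\le2\alpha M$. Moreover $x=\sigma^2\alpha^2$ and
$\int W^2\,d\mu=\alpha^2J/n\asymp M^{1/2}n^{-3/4}$.

\item For $M>n^{1/2}$, use the same indicators with $J=\lfloor M\rfloor$,
$k=\lceil n^{2/3}J^{-1/3}\rceil$ and $b=\alpha$. Again $W$ is of type (a). Here
$x\le2\sigma^2\alpha^2$ and $Jx^2/k\le\sigma^4\alpha^4$, and
$\int W^2\,d\mu=\alpha^2/k\asymp M^{1/3}n^{-2/3}$.

\item For any $M$, use tensor products of right-continuous Haar functions with
values $\pm1$, supported on dyadic boxes of volume $p=2^{-l}$. There are
$2^l\binom{l+d-1}{d-1}$ of them. They are orthogonal and have variation norm at
most $4^d$. Let $J=k$ be the integer part of the square root of their number, let
$l$ be the least integer with $2^lJ^2\ge n$, and put $b=\alpha4^{-d}/J$. Then $W$
is of type (b) and $x\le\sigma^2\alpha^2$. Since $2^lJ^2\asymp4^ll^{d-1}\asymp n$,
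we have $\int W^2\,d\mu\asymp J/n\asymp n^{-3/4}(\log n)^{(d-1)/4}$.
\end{enumerate}
In each case (T1) holds for small $\alpha$. Condition (T2) holds with
$\Gamma_0=2r=g''(0)Jb^2p/8$, and (T3) holds because $nJb^2p\to\infty$. This gives
the first two terms of $\underline r_n(M)$.

\subsection*{Moment matching}

The third term is dominated by the second when $M\le n^{1/2}$, so assume
$n^{1/2}<M\le n$. Put $J=\lfloor M\rfloor$, $K=\lceil\log n\rceil$ and $R=11K^2$.

No polynomial $Q$ of degree at most $K$ is within $1/8$ of $1/x$ on $[1,R]$.
Otherwise $Q(1)-Q(2)\ge1/4$, whereas Markov's inequality for polynomials gives
$|Q'|\le2K^2(9/8)/(R-1)<1/4$ on $[1,R]$. By the Hahn--Banach and Riesz theorems,
there is a signed measure on $[1,R]$ of total variation one that annihilates
these polynomials and integrates $1/x$ to at least $1/8$. Its positive and
negative parts each have mass $1/2$. Doubling them gives probability measures
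$\nu_1$ and $\nu_0$ with the same first $K$ moments and
\[
 \int x^{-1}\,d\nu_1-\int x^{-1}\,d\nu_0\ge1/4.
\]

Fix points $x_0,x_1,x_1',\ldots,x_J,x_J'$ of $[0,1]^d$ with distinct first
coordinates. For the two priors, draw $X_1,\ldots,X_J$ independently from $\nu_0$
or from $\nu_1$, together with independent random signs $s_1,\ldots,s_J$. Let
\[
 \mu\{x_j\}=\frac{X_j}{Rn},\qquad\mu\{x_j'\}=\frac{1-X_j/R}n,\qquad
 \mu\{x_0\}=1-\frac Jn.
\]
Let $W=\alpha s_j/X_j$ when $\ell_1$ lies in a short half-open interval around
the first coordinate of $x_j$, and $W=0$ elsewhere. The intervals are disjoint
and exclude the other support points. Then $W$ is of type (a).

Each block $\{x_j,x_j'\}$ has probability $1/n$, so the distribution of the block
memberships is the same under both priors. Given membership of block $j$, an
observation has density $(X_j+\alpha s_j\chi)/R$ at $x_j$ and $1-X_j/R$ at
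$x_j'$, relative to a fixed measure. Both are affine in $X_j$. Given all
memberships, the mixture density factorizes over blocks, and the factor of a
block with at most $K$ observations is the same under both priors. The total
variation distance is thus at most the probability that some block has more than
$K$ observations. This is at most $J/(K+1)!\to0$, which proves (T1).

Finally,
\[
 \Gamma=\frac1{Rn}\sum_{j=1}^JX_j\,\bar g(\alpha s_j/X_j),\qquad
 X_j\,\bar g(\alpha s_j/X_j)=\frac{g''(0)\alpha^2}{2X_j}+O(\alpha^3).
\]
For small $\alpha$, the two prior means of $\Gamma$ differ by at least
$cJ/(Rn)$, while its standard deviations are at most $CJ^{1/2}/(Rn)$. So (T2)
holds with $r\asymp J/(Rn)\asymp M/(n\log^2n)$. Since
$\int W^2\,d\mu\le J/(Rn)$ and $J/R\to\infty$, (T3) holds too. This completes the
proof of Theorem \ref{thm:lower}.\qed

\section*{Appendix D}
\subsection*{Proof of Theorem \ref{thm:adapt}}

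Write $R_\delta=\Rem(\hat\psi_\delta,P)$. The grid $\mathcal G$ has at most
$\log_2n$ elements. By Theorem \ref{thm:upper} and Markov's inequality, with
probability at least $1-C/\log n$,
\begin{equation}\label{eq:lepski}
 R_\delta\le\tfrac14(\log n)^2\{M\delta+v(\delta)\}
 \qquad\text{for all }\delta\in\mathcal G.
\end{equation}
Let $\delta^*$ be the largest $\delta\in\mathcal G$ with $M\delta\le v(\delta)$,
or $\delta^*=\delta_n$ if there is none. In the first case
$2\delta^*\in\mathcal G$ for large $n$, so $v(\delta^*)<4M\delta^*$, and hence
$v(\delta^*)\le2(\beta_nM)^{1/2}n^{-3/4}$. In the second case
$v(\delta^*)<M\delta_n$. In both cases $M\delta^*+v(\delta^*)\le4r_n(M)$.

On the event \eqref{eq:lepski}, every $\delta'<\delta^*$ in $\mathcal G$
satisfies
\[
 \sup_s|\hat\psi_{\delta^*}(s)-\hat\psi_{\delta'}(s)|
 \le R_{\delta^*}+R_{\delta'}\le(\log n)^2v(\delta').
\]
Thus $\hat\delta\ge\delta^*$, and the definition of $\hat\delta$ gives
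\[
 R_{\hat\delta}\le R_{\delta^*}+(\log n)^2v(\delta^*)\le5(\log n)^2r_n(M).\qed
\]

\end{document}
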